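# Tight Memory-Regret Trade-offs for Multi-Pass Streaming Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study streaming bandits in which each of the $K$ arms carries a feature vector in $\mathbb R^d$ and mean rewards are linear in the features. Without features, the optimal regret with $B$ passes and horizon $T$ is $\tilde\Theta(K^{1-\alpha}T^{\alpha})$, where $\alpha=2^B/(2^{B+1}-1)$. We prove that below about $d^2$ bits of memory the features do not help at long horizons: the regret remains $\tilde\Omega(K^{1-\alpha}T^{\alpha})$. For $K=\mathrm{poly}(d)$ and $d^{2-\delta}$ bits, a horizon of $d^{O(B)}$ suffices. The memory threshold is sharp up to logarithmic factors, since $\tilde O(d^2)$ bits and two stored arms give regret $\tilde O(d^{1-\alpha}T^{\alpha})$. We also show that this second rate stays optimal until the memory reaches order $K$. The main tool is a bounded-round communication lower bound for real linear systems.

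## 1 Introduction

In a stochastic multi-armed bandit, a learner pulls one of $K$ arms in each of $T$ rounds and observes a noisy reward. Its regret is the reward lost relative to the best arm. When the arms are items in a large catalogue, both regret and memory grow with $K$. The standard remedy for the regret is to describe each arm by $d\ll K$ features. A linear reward model lowers the regret from order $\sqrt{KT}$ to $\tilde O(\sqrt{dT})$ [Aue02, LS20].

The streaming model addresses the memory [LSPY18, AW20, MPK21]. Arms arrive in sequence, only a few can be stored, and only stored arms can be pulled.

For arms without features, this model is well understood. Agarwal, Khanna and Patil [AKP22] identified the horizon exponent $\alpha=2^B/(2^{B+1}-1)$ for $B$ passes. Wang [Wan23] settled the single-pass case. Li, Zhang, Wang and Li [LZWL23] studied the dependence on the number of arms and gave the rate $K^{1-\alpha}T^\alpha$, up to factors in $B$ and $\log T$. He, Ye and Zhang [HYZ24] characterized the regret, up to logarithms, for every number of stored arms. These rates are polynomial in $K$, although large $K$ is the reason to stream. Can features remove this dependence? A linear model has only $d$ parameters, so one might hope that $\tilde O(d)$ bits and a few passes suffice.

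**Table 1.** Regret with $S$ bits and $M\ge2$ stored arms. Here $B$, $\delta>0$ and $\nu>2$ are fixed, $K=d^\nu$, and $T$ is a sufficiently large power of $d$.

| Memory | Lower bound | Upper bound |
|---|---|---|
| $C\log T\le S\le d^{2-\delta}$ | $\Omega(K^{1-\alpha}T^\alpha)$ (Theorem 1) | $\tilde O(K^{1-\alpha}T^\alpha)$, ignoring features [LZWL23, HYZ24] |
| $S\ge Cd^2\log T$, $\;S+Md\le K/C$ | $\Omega(d^{1-\alpha}T^\alpha)$ (Theorem 6) | $\tilde O(d^{1-\alpha}T^\alpha)$ (Theorem 7) |

**Our Contributions.** We determine the regret on both sides of a memory threshold at $d^2$.

Our main result is the lower bound below the threshold. It holds for randomized algorithms with unlimited computation, even when every pass has the same order. It shows that algorithms which ignore the features are nearly optimal.

The bound also separates the two sides in the number of passes. With quadratic memory, $O(\log\log T)$ passes give regret $\tilde O(\sqrt{dT})$. With $d^{2-\delta}$ bits, $K=d^\nu$ and $\log T=d^{o(1)}$, the regret stays $\tilde\Omega(\sqrt{KT})$ for up to a constant times $\log T/\log d$ passes.

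Above the threshold, we give matching upper and lower bounds. In particular, storing enough arms to span $\mathbb R^d$ does not improve the exponent $\alpha$.

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean or operator norm. Entropy $H$ and mutual information $I$ are in nats, and $\mathrm{TV}$ is total variation distance. The letter $\xi$ denotes a fresh standard Gaussian vector. A tilde hides factors polynomial in $B$ and $\log(KT)$.

## 2 Problem Setup

An instance consists of features $x_1,\dots,x_K$ and an unknown parameter $\theta$, all in the unit ball of $\mathbb R^d$. A pull of arm $j$ returns an independent reward in $\{-1,1\}$ with mean $\mu_j=\langle\theta,x_j\rangle$. If arm $j_t$ is pulled in round $t$, then
$$\mathrm{Regret}(\mathcal A)=\mathbb E\sum_{t=1}^T\Big(\max_j\mu_j-\mu_{j_t}\Big).$$

The algorithm makes at most $B$ passes, whose orders are fixed in advance. It has $M$ slots for arms. A step either pulls a stored arm or reads the next arm. On a read, the algorithm sees the arm's index and exact features, and may place it in a slot.

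Between steps the algorithm keeps an $S$-bit state, which determines its next step. The state includes the round number, the stream position and the indices of the stored arms. Whatever it remembers about features must also be in the state. Updates may be arbitrary randomized measurable functions.

All three theorems use the same schedule. For $1\le N\le T$ and $0\le p\le B+1$, put
$$\epsilon_p=(N/T)^{(1-2^{-p})\alpha},\qquad t_p=\lceil N/\epsilon_p^2\rceil. \tag{1}$$
Then $\epsilon_0=1$, $\epsilon_1\le(N/T)^{1/4}$, $t_{B+1}=T$, $t_p\le 2N/\epsilon_p^2$, and
$$\epsilon_pt_{p+1}\ge N\epsilon_p/\epsilon_{p+1}^2=N^{1-\alpha}T^\alpha\qquad(0\le p\le B). \tag{2}$$

## 3 Worst-Case Lower Bound

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $B,L\ge1$ be integers and put $\Gamma=(2LB)^C$. Suppose that*
$$K\ge d,\qquad S\le\frac{d^2}{\Gamma K^{2/L}},\qquad M\le\frac K\Gamma,\qquad T\ge d^{70LB}.$$
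*Then for every $B$-pass algorithm $\mathcal A$ there is an instance, presented in the same order in every pass, on which*
$$\mathrm{Regret}(\mathcal A)\ge K^{1-\alpha}T^\alpha/\Gamma .$$

The parameter $L$ is free. Taking $L=\lceil\log_2K\rceil$ covers $S\le d^2/\mathrm{poly}(B,\log K)$. If $K\le d^\nu$ and $S\le d^{2-\delta}$, the constant $L=\lceil4\nu/\delta\rceil$ meets the condition on $S$ whenever $\Gamma\le d^{\delta/2}$.

We first outline the proof. The arms are arranged in short blocks, and a single best arm, the *needle*, is hidden in one of them. The features encode a linear system in a hidden Gaussian vector $\phi$. Its right-hand sides are perturbed by the means, so a very accurate solution would reveal the needle.

We build the system so that, as seen from any block, the stream splits among $2L+1$ players. Each player knows $\phi$ only on a private random subspace. We show that each message improves the accuracy of $\phi$ by at most a polynomial factor, apart from a small information leak. An algorithm that still noticed the needle would solve set disjointness with too little information. The algorithm must therefore search by pulling arms, as it would without features.

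### 3.1 Lower Bound for Detecting the Best Arm from Features

Throughout, $d\ge2000$, $D\le d$, and $\ell\ge2$ is even. Let $V\subseteq\mathbb R^D$ be a subspace of dimension at least $\ell$. A *random cut* of $V$ is the subspace $V\cap\mathrm{col}(G)^\perp$. Here the $\ell$ columns of $G$ are independent centered Gaussian vectors in $V$, with variance $1/(9d)$ in every direction of $V$.

**Definition 2 (Subspace protocol).** Let $\phi\sim\mathcal N(0,I_D)$. Each player has a fixed subspace. It receives the matrix $G$ of an independent random cut of that subspace, together with the projection of $\phi$ onto the cut. Players have private coins and unlimited memory. They write a public transcript $\Pi\in\{0,1\}^\Sigma$ in $R$ turns. In each turn one player writes, interleaved with an oracle that knows $\phi$ and writes $m$ bits. The owner of each bit position is fixed in advance.

**Lemma 3.** *Put $A=11\,\Sigma^2\,2^{m+2\Sigma/\ell}$. If $R\ln A\le\ell/32$, then*
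$$I\big(\phi;\Pi\mid\phi-d^{-2R}\xi\big)\le3R\ln A .$$

The proof is in Appendix A.1. The transcript length enters mainly through $\Sigma/\ell$, which is why the bound tolerates nearly quadratic memory. The lemma also has a consequence outside bandits.

**Corollary 4.** *Let $d$ be large, $\ell=2\lfloor d/8\rfloor$, and $d\le S\le cd^2/B^2$ for a small absolute constant $c$. Stream orthonormal bases of two independent random cuts of $\mathbb R^d$, giving each vector $u$ together with $\langle u,\phi\rangle$. These equations determine $\phi$ almost surely. Yet any estimate computed from the final state of a $B$-pass, $S$-bit algorithm satisfies $\mathbb E\|\hat\phi-\phi\|^2\ge d^{-8B}$.*

*Proof.* Apply Lemma 3 with $R=2B$, $m=0$ and $\Sigma=2BS$. The information is at most $d/2$. Given $\phi-d^{-4B}\xi$, the vector $\phi$ is Gaussian with coordinate variance $\sigma^2\ge d^{-8B}/2$. Since Gaussians maximize entropy for a given second moment, the mean squared error is at least $d\sigma^2/e$. ∎

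Next we hide a needle. Fix orthonormal vectors $e_1,\dots,e_\ell$ and $0<\rho\le d^{-2R-1}$. For $g\in\{0,1,2\}^\ell$, put
$$\phi'=\phi-\rho\sum_ig_ie_i .$$
In a *perturbed run*, one designated player receives the projection of $\phi'$ instead of $\phi$. Each oracle position has access either to $\phi$ or to $\phi'$, as fixed in advance.

**Lemma 5 (Detection).** *Assume $R\ln A\le\ell/32$. Let $\Pi^{(0)}$ be the transcript of a perturbed run with $g$ uniform on $\{0,1\}^\ell$. Let $\Pi^{(i)}$ be the transcript when $g_i$ is replaced by $2$. Then*
$$\frac1\ell\sum_{i=1}^\ell\mathrm{TV}\big(\Pi^{(0)},\Pi^{(i)}\big)=O\Big(\sqrt{R\ln A/\ell}\Big).$$

The proof is in Appendix A.2. The other coordinates of $g$ must be random, since otherwise the oracle could detect the needle with a short checksum.

### 3.2 The Hard Distribution

Set
$$D=d-2,\quad r=\lceil K^{1/L}\rceil,\quad \ell=2\Big\lfloor\frac d{8LBr}\Big\rfloor,\quad J=\Big\lfloor\frac{K-1}{B\ell}\Big\rfloor .$$

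> **Algorithm 1: Constructing the hard distribution**
>
> 1. Take a complete $r$-ary tree of depth $L$ and give its root the subspace $\mathbb R^D$.
> 2. At an internal node with subspace $U$, put $Y_r=Y'_1=U$. Using fresh randomness, let $Y_{j-1}$ be a random cut of $Y_j$, and let $Y'_{j+1}$ be a random cut of $Y'_j$. Give child $j\in[r]$ the subspace $Y_j\cap Y'_j$.
> 3. At a leaf, choose orthonormal vectors $e_1,\dots,e_{2\ell}$ in its subspace by a fixed rule, and take a random cut of their span. For $i\in[\ell]$, let $u_i$ be the almost surely unique vector in this cut with $\langle u_i,e_k\rangle=\mathbf 1\{i=k\}$ for all $k\in[\ell]$.
> 4. Use the first $BJ$ leaves from left to right, with one arm for each vector $u_i$. Split them into consecutive groups $\mathcal K_B,\dots,\mathcal K_1$ of $J$ leaves each.
> 5. For $j\in\mathcal K_p$, draw a fair bit $g_j$ and put $\mu_j=\epsilon_p(g_j-1)$. Put $\mu_K=0$.
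> 6. Draw $\phi\sim\mathcal N(0,I_D)$ and set
> $$x_j=K^{-5}\big(u_j,\;K^{10}\mu_j-\langle\phi,u_j\rangle,\;0\big),\qquad \theta=\big(K^{-5}\phi,\;K^{-5},\;\mu_K\big).$$
> 7. End the stream with $x_K=(0,0,1)$, which forms the group $\mathcal K_0$. Pad the front with zero vectors to obtain $K$ arms.

By construction $\langle\theta,x_j\rangle=\mu_j$. We call this the *null* distribution. A needle at $i\in\mathcal K_p$, for $p\ge1$, is planted by setting $g_i=2$ in step 5. A needle in $\mathcal K_0$ is planted by setting $\mu_K=1/2$. In either case every other mean is nonpositive.

The order of the groups follows the layered construction of [AKP22]. For $p\in[B]$, let $\tau_p$ be the number of pulls made before the algorithm reads the first arm of $\mathcal K_{p-1}$ in pass $p$. Set $\tau_p=T$ if that read never happens, and put $\tau_0=0$, $\tau_{B+1}=T$. The events
$$\mathcal E_p=\{\tau_p<t_p,\ \tau_{p+1}\ge t_{p+1}\},\qquad 0\le p\le B,$$
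cover all runs. Hence some $p$ satisfies
$$\mathbb P_{\rm null}[\mathcal E_p]\ge1/(B+1). \tag{3}$$

For $p\ge1$, the event $\mathcal E_p$ is decided in two stages.

- The *first stage* ends just before the read defining $\tau_p$, or after $t_p$ pulls, whichever comes first. In the latter case $\mathcal E_p$ fails and there is no second stage.
- The *second stage* ends just before the read defining $\tau_{p+1}$, or after $t_{p+1}$ pulls in total, whichever comes first. It reads no arm of $\mathcal K_p$.

On $\mathcal E_p$ the two stages together contain $t_{p+1}$ pulls. In Appendix A.3 we show that a random needle in $\mathcal K_p$ barely changes the probability of $\mathcal E_p$ and usually receives few of these pulls. The theorem then follows from (2).

## 4 Large-Memory Lower Bound

**Theorem 6.** *There is an absolute constant $C$ such that the following holds. If $T\ge d\ge CB^3\ln K$ and $S+Md\le K/(CB^3)$, then every $B$-pass algorithm has*
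$$\mathrm{Regret}(\mathcal A)\ge d^{1-\alpha}T^\alpha/(CB^3)$$
*on some instance presented in the same order in every pass.*

Here the algorithm may store a basis and learn $\theta$ accurately between passes. It still cannot tell whether a discarded arm points in the direction of $\theta$. The proof is in Appendix B.

## 5 Upper Bound

**Theorem 7.** *There is a $B$-pass algorithm with $M=2$ and $S=O\big(d(d+B)\log(2dKBT)\big)$ such that, for every instance and all pass orders,*
$$\mathrm{Regret}(\mathcal A)=O\big(B\,d^{1-\alpha}T^\alpha\log(2KBT)\big).$$

The algorithm keeps a Gram matrix and pulls an arriving arm only until its mean can be predicted to the current accuracy. Taking $B=\lceil\log_2\log_2T\rceil$ gives regret $\tilde O(\sqrt{dT})$. The description and analysis are in Appendix C.

## 6 Related work

**Streaming Bandits.** The closest results are [AKP22, Wan23, LZWL23, HYZ24], which concern arms without features. We take from this line the accuracy schedule and the idea of exploiting the first pass that lasts too long. Their instances let all $K$ means vary freely, so a direct linear embedding needs dimension $K$. Our proofs do not use their lower bounds.

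**Linear Bandits.** Sketching reduces the cost of linear bandit algorithms, with guarantees that depend on the spectrum of the features [KCC19, WYZ+24]. Those papers consider action sets revealed round by round. Our algorithm adapts standard least-squares elimination [Aue02, LS20] to a stream.

**Learning in Streams.** Dagan, Kur and Shamir [DKS19] proved quadratic single-pass memory bounds for linear prediction, using two players who hold random subspaces. Corollary 4 is a multi-pass counterpart at accuracy $d^{-O(B)}$. Single-pass memory-sample bounds for Gaussian regression appear in [SSV19, Ope26], and Blanchard [Bla24] gives a recursive construction for feasibility problems. Multi-pass bounds are known for parity learning [LTWY23].

Our use of high moments is in the spirit of [Raz17, GRT18, SSV19]. The tree is inspired by the generator of [INW94]. The final step in the proof of Lemma 5 is the disjointness argument of [BJKS04].

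## 7 Discussion and Conclusion

At long horizons, linear features replace $K$ by $d$ in the streaming regret only when the learner has about $d^2$ bits of memory. They do not change the exponent of $T$ in either regime of Table 1.

Our bounds leave factors polynomial in $B$ and $\log(KT)$, both in the regret and in the threshold. Theorem 1 also says nothing when $B$ is much larger than $\log T/\log d$. The number of passes that nearly linear memory needs for regret $\tilde O(\sqrt{dT})$ remains open.

## A Proof of Worst-Case Lower Bound

We use three standard Gaussian estimates. The matrix of a random cut satisfies $\mathbb P[\|G\|>1]\le e^{-d/2}$. In dimension at most $d$, $\mathbb P[\|\xi\|>2\sqrt d]\le e^{-d/2}$. Finally, $\mathbb P[\chi_k^2\le k/2]\le e^{-k/16}$.

### A.1 Proof of Lemma 3

Call $h:\mathbb R^D\to[0,1]$ *$(\sigma,\kappa)$-thin* if $\mathbb E\,h(z+\sigma\xi)\le\kappa$ for every $z$. By convolution, thinness persists when $\sigma$ increases. We first treat a single player.

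**Lemma 8.** *Let $\phi\sim\mathcal N(w,\sigma^2I_D)$. Let $X$ consist of the matrix $G$ of an independent random cut of $V$ and the projection of $\phi$ onto that cut. Let $\Pi$ be a randomized function of $X$ with at most $2^\Sigma$ values. If every $h_\pi$ is $(\sigma/(12\sqrt d),\kappa)$-thin, then*
$$\mathbb E\,h_\Pi(\phi)\le2^{1+2\Sigma/\ell}\big(\kappa+e^{-\ell/32}\big)+e^{-d/2}.$$

*Proof.* Shift and scale so that $w=0$ and $\sigma=1$. The component of $\phi$ in $V^\perp$ is independent of everything else. Averaging over it gives thin functions on $V$, so we may assume $V=\mathbb R^D$.

Put $q=\ell/2$ and $\psi_\pi(G,z)=\mathbb E_\zeta\,h_\pi(z+G\zeta/2)$, where $\zeta\sim\mathcal N(0,I_\ell)$. For fixed $z$ and independent copies $\zeta_1,\dots,\zeta_q$,
$$\mathbb E_G\,\psi_\pi(G,z)^q=\mathbb E\prod_{i=1}^qh_\pi(z+G\zeta_i/2).$$
Let $\zeta_i^\perp$ be the component of $\zeta_i$ orthogonal to the earlier copies. Condition on $\zeta_1,\dots,\zeta_i$ and $G\zeta_1,\dots,G\zeta_{i-1}$. Then $G\zeta_i/2$ is a known vector plus an isotropic Gaussian of standard deviation $\|\zeta_i^\perp\|/(6\sqrt d)$.

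Given the earlier copies and their images, $\|\zeta_i^\perp\|^2$ is chi-squared with at least $\ell/2$ degrees of freedom. It is therefore at least $\ell/4$, except with probability $e^{-\ell/32}$. By thinness, each successive factor has conditional mean at most $\kappa+e^{-\ell/32}$. Thus
$$\mathbb E_G\,\psi_\pi(G,z)^q\le\big(\kappa+e^{-\ell/32}\big)^q. \tag{4}$$

On the event $\|G\|\le1$, write $\phi=z+G\zeta/2$, where $z\sim\mathcal N(0,I-GG^\top/4)$ given $G$, and $\zeta$ is independent. The input $X$ is a function of $(G,z)$, so $\Pi$ is independent of $\zeta$ given $(G,z)$. Since $G$ has rank $\ell$, the conditional density of $z$ is at most $(4/3)^q$ times the standard Gaussian density. Jensen's inequality and (4) give
$$\mathbb E\big[h_\Pi(\phi)\mathbf 1_{\|G\|\le1}\big]\le\Big(\sum_\pi\mathbb E\big[\psi_\pi(G,z)^q\mathbf 1_{\|G\|\le1}\big]\Big)^{1/q}\le\tfrac43\,2^{\Sigma/q}\big(\kappa+e^{-\ell/32}\big).$$
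Adding $\mathbb P[\|G\|>1]$ completes the proof. ∎

**The induction.** Let $\Pi_t$ be the transcript of the first $t$ turns, with conditional law $p_t(\cdot\mid\phi)$. Put
$$\delta=1/\Sigma,\quad s_t=d^{-2t},\quad W_t=\phi-s_t\xi_t,\quad \bar p_t(\pi\mid w)=\mathbb E\,p_t(\pi\mid w+s_t\xi).$$
We prove that, for $0\le t\le R$,
$$\mathbb P\big[p_t(\Pi_t\mid\phi)>A^t\,\bar p_t(\Pi_t\mid W_t)\big]\le2t\delta. \tag{5}$$
The case $t=0$ is trivial. For $t\ge1$, the left side equals $\mathbb E\,h_{\Pi_t}(\phi)$, where
$$h_\pi(\phi)=\mathbb P_\xi\big[p_t(\pi\mid\phi)>A^t\bar p_t(\pi\mid\phi-s_t\xi)\big].$$
Given $W_{t-1}$, the vector $\phi$ is an isotropic Gaussian with standard deviation $\sigma\ge s_{t-1}/\sqrt2$. Put $\sigma'=\sigma/(12\sqrt d)$. As $d\ge2000$, we have $s_t\le\sigma'/(2d)$.

*Step 1: the functions $h_\pi$ are thin.* For every $w$, Markov's inequality gives
$$\mathbb P_\xi\big[p_t(\pi\mid w+s_t\xi)>A^t\bar p_t(\pi\mid w)\big]\le A^{-t}.$$
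Fix $z$, draw $y\sim\mathcal N(z,\sigma'^2I)$ independently of $\xi$, and put $w=y-s_t\xi$. If $\|\xi\|\le2\sqrt d$, then $\|s_t\xi\|\le\sigma'/\sqrt d$. The inequality
$$\|x+v\|^2\ge\frac{\|x\|^2}{1+1/d}-d\|v\|^2$$
then bounds the density of $w$ given $\xi$ by $e$ times the density of $\mathcal N(z,(1+1/d)\sigma'^2I)$. This last density does not depend on $\xi$. Hence $h_\pi$ is $(\sigma',\,3A^{-t}+e^{-d/2})$-thin.

*Step 2: replacing the other players.* A *strategy* on a set of bit positions is a product, over those positions $k$, of conditional distributions $q_k(\pi_k\mid\pi_{<k})$. The product of strategies on complementary sets is a distribution on transcripts, and every distribution factors in this way.

Let $X$ be the input of the player who writes in turn $t$, and let $\pi^-$ denote the first $t-1$ turns of $\pi$. The players' inputs and coins are independent given $\phi$. Therefore
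$$\mathbb P[\Pi_t=\pi\mid\phi,X]=f(\pi;X)\,F(\pi^-;\phi)\,o(\pi;\phi).$$
Here $f$ is that player's strategy, $F$ covers the other positions of earlier turns, and $o\le1$ covers the oracle bits of turn $t$. Splitting the earlier positions in the same way, write
$$p_{t-1}(\pi^-\mid\phi)=\tilde f(\pi^-;\phi)F(\pi^-;\phi),\qquad\bar p_{t-1}(\pi^-\mid w)=f^0(\pi^-;w)F^0(\pi^-;w).$$

Since $\sum_{\pi^-}f^0F=1$, the event $\tilde f<\delta f^0$ has probability at most $\delta$. Together with (5) for $t-1$, this gives
$$F(\Pi_{t-1};\phi)\le\delta^{-1}A^{t-1}F^0(\Pi_{t-1};W_{t-1})$$
outside an event of probability at most $(2t-1)\delta$. Consequently
$$\mathbb E\,h_{\Pi_t}(\phi)\le(2t-1)\delta+\frac{2^mA^{t-1}}\delta\,\mathbb E\sum_\pi\Big[f(\pi;X)\,F^0(\pi^-;W_{t-1})\,2^{-m}\Big]h_\pi(\phi).$$

*Step 3: applying Lemma 8.* Given $W_{t-1}$, the bracketed weights form a distribution on transcripts that depends only on $X$. Also $e^{-d/2}\le e^{-\ell/32}\le A^{-t}$. Lemma 8 and Step 1 therefore bound the last expectation by $11\cdot2^{2\Sigma/\ell}A^{-t}$. By the choice of $A$, the second term is at most $\delta$. This proves (5).

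**From (5) to information.** For any kernel $Q$,
$$I(\phi;\Pi\mid W_R)\le\mathbb E\ln\frac{p_R(\Pi\mid\phi)}{Q(\Pi\mid W_R)}.$$
Take $Q=\frac12\bar p_R+2^{-\Sigma-1}$. The ratio is always at most $2^{\Sigma+1}$. By (5), it is at most $2A^R$ except with probability $2R/\Sigma$. The information is thus at most $\ln2+R\ln A+2R\ln2\le3R\ln A$. ∎

### A.2 Proof of Lemma 5

Identify $\mathbb R^\ell$ with the span of $e_1,\dots,e_\ell$. Draw $c\sim\mathcal N(0,I_D)$ and independent uniform $g,\omega\in\{0,1\}^\ell$. Set
$$a_i=\omega_ig_i,\quad a'_i=(1-\omega_i)g_i,\quad\phi=c+\rho a,\quad\phi'=c-\rho a'.$$
For a needle at $i$, set $a_i=a'_i=1$ instead. In both cases $\phi-\phi'=\rho g$. Given $g$, the law of $\phi$ is within total variation $\rho\sqrt\ell\le1/d$ of $\mathcal N(0,I_D)$. It therefore suffices to analyze these inputs.

A perturbed run is a two-party protocol with private coins. Bob holds $\phi'$ and simulates the designated player. Alice holds $\phi$ and simulates the others. Each writes the oracle bits that use their own vector.

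**The information is small.** Work without a needle, and let $W=c-d^{-2R}\xi$. The transcript depends on $(c,\omega,g,W)$ only through $(\phi,\phi')$. Hence
$$I(g;\Pi\mid c,\omega)\le H(\Pi\mid W)-H(\Pi\mid\phi,\phi')=I(\phi,\phi';\Pi\mid W).$$
Given the earlier bits and its writer's input, each bit is independent of the other input. The chain rule over bits gives
$$I(\phi,\phi';\Pi\mid W)\le I(\phi;\Pi\mid W)+I(\phi';\Pi\mid W).$$
Moreover,
$$I(\phi;\Pi\mid W)\le I(\phi;a,a'\mid W)+I(c;\Pi\mid W,a,a').$$

Given $W$, the vector $c$ is Gaussian with coordinate variance at least $d^{-4R}/2$. The formula for the divergence between shifted Gaussians bounds the first term by $\rho^2\ell d^{4R}\le1$. For fixed $(a,a')$, the run is a subspace protocol for $c$, because every player can apply its own shift. Lemma 3 bounds the second term by $3R\ln A$. The same argument applies to $\phi'$. Since the bits $g_i$ are independent given $(c,\omega)$,
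$$\sum_iI(g_i;\Pi\mid c,\omega)\le2+6R\ln A. \tag{6}$$

**The needle is not detected.** Let $\mathsf h^2(P,Q)=1-\sum_\pi\sqrt{P(\pi)Q(\pi)}$. We use three standard facts [BJKS04]. The function $\mathsf h$ is a metric. It satisfies $\mathrm{TV}\le\sqrt2\,\mathsf h$. A sample from $P$ or $Q$, chosen by a fair bit, has information at least $(\ln2)\,\mathsf h^2(P,Q)$ about that bit.

Fix $i$, $c$ and $\omega_{-i}$, and let $P_{xy}$ be the transcript law when $(a_i,a'_i)=(x,y)$. The vectors $a_{-i}$ and $a'_{-i}$ are now independent. Thus $P_{xy}(\pi)$ is a function of $(x,\pi)$ times a function of $(y,\pi)$. It follows that $P_{00}P_{11}=P_{01}P_{10}$, and so
$$\mathsf h(P_{00},P_{11})=\mathsf h(P_{01},P_{10})\le\mathsf h(P_{00},P_{01})+\mathsf h(P_{00},P_{10}).$$
The law without a needle is $\frac12P_{00}+\frac14P_{01}+\frac14P_{10}$. Its total variation distance from $P_{11}$ is therefore at most a constant times the right side. Also
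$$I(g_i;\Pi\mid c,\omega)\ge\tfrac{\ln2}2\,\mathbb E\big[\mathsf h^2(P_{00},P_{01})+\mathsf h^2(P_{00},P_{10})\big].$$
Averaging over $i$ and using (6) and the Cauchy–Schwarz inequality proves the lemma. ∎

### A.3 Proof of Theorem 1

**Parameters.** Let $\lambda=C_0LB$ for a large absolute constant $C_0$, and choose $C$ so that $\Gamma\ge\lambda^{40}$. Constants in $O(\cdot)$ do not depend on $C_0$. Use Algorithm 1 and the schedule (1), with
$$N=K/\lambda^{18},\quad R=(2L+1)B,\quad\eta=\lambda^{-6},\quad m=4\lceil\ell/\lambda^3\rceil .$$
The memory assumption gives $d/K^{1/L}\ge\lambda^{20}\sqrt S$. Therefore
$$\ell\ge\lambda^{19}\sqrt S,\qquad K\le d^L,\qquad1\le N\le T,\qquad J\ell\ge K/(2B).$$
The tree has $r^L\ge BJ$ leaves. Each level loses at most $(r-1)\ell$ dimensions, so every leaf has dimension at least $3d/4-2\ge2\ell$. The construction is thus well defined. The horizon assumption gives $\epsilon_1\le d^{-17LB}$, and hence
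$$K^{10}\epsilon_p\le d^{-7LB}\le d^{-2R-1}\qquad(p\ge1). \tag{7}$$

**Norms.** The vector $u_i$ spans a uniformly random line in $\mathrm{span}(e_i,e_{\ell+1},\dots,e_{2\ell})$, and its $e_i$-coordinate is $1$. Hence $\mathbb P[\|u_i\|>K^3]\le\sqrt{\ell+1}/K^3$. With probability $1-O(1/d)$, all these norms are at most $K^3$ and $\|\phi\|\le2\sqrt d$. Then $\theta$ and all features lie in the unit ball, and we call the instance *valid*. Extend the algorithm to invalid inputs by treating overlong features as zero.

Choose $p$ satisfying (3). If $p=0$, plant the needle in $\mathcal K_0$. This changes no observation before that arm is read, so $\mathcal E_0$ keeps its probability. On $\mathcal E_0$ the regret is at least $t_1/2$, and the conclusion below applies directly. Now assume $p\ge1$.

**The players.** Fix a *target leaf* in $\mathcal K_p$. At each node on its path from the root, let $j$ be the child on the path, and condition on $Y_j,\dots,Y_r$ and $Y'_1,\dots,Y'_j$. Condition also on all means outside the target leaf. These data are public.

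At each such node, a left player handles the children before $j$. Its subspace is $Y_j$ and its cut is $Y_{j-1}$. It can generate $Y_{j-2},\dots,Y_1$ and all its subtrees from public data and private coins. All its vectors $u$ lie in $Y_{j-1}$, so it can compute $\langle\phi,u\rangle$ and hence its features. A right player handles the children after $j$ in the same way, using the cut $Y'_{j+1}$ of $Y'_j$.

The designated player holds the cut at the target leaf. Put $\rho=K^{10}\epsilon_p$. Since $\langle u_i,e_k\rangle=\mathbf 1\{i=k\}$ for $i,k\in[\ell]$,
$$K^{10}\mu_i-\langle\phi,u_i\rangle=-\rho-\langle\phi',u_i\rangle .$$
This player can therefore compute its features from the projection of $\phi'$.

Given the public data, the $2L+1$ cuts are independent. Each player owns a contiguous, possibly empty, part of the stream. Assign the padding to the first player and arm $K$ to the last. By handing on the state, the players simulate the algorithm in $R$ turns. They stop when $\mathcal E_p$ is decided, record the outcome, and fill the remaining positions with dummy bits.

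**The rewards.** Only the target leaf has unknown means. To *open* its arm $i$, the current player writes $i$, and the oracle writes the four bits encoding
$$\lfloor\langle\phi,e_i\rangle/\rho\rfloor\bmod3\qquad\text{and}\qquad\lfloor\langle\phi',e_i\rangle/\rho\rfloor\bmod3 .$$
Their difference modulo $3$ is $g_i$.

Put $n_0=\lfloor\eta^2/(2\epsilon_p^2)\rfloor$. For $g\in\{0,1,2\}$, let $Q_g$ be the law of $n_0$ rewards with mean $\epsilon_p(g-1)$. Pinsker's inequality gives $\mathrm{TV}(Q_g,Q_1)\le\eta/2$. The three laws therefore share mass at least $1-\eta$, and we can write
$$Q_g=(1-\eta)Q_\circ+\eta Q'_g .$$

At the start of each turn, the player flags each target arm independently with probability $\eta$. It opens each flagged arm and draws its first $n_0$ rewards of the turn from $Q'_{g_i}$. For an unflagged arm it uses $Q_\circ$. If an arm is pulled more than $n_0$ times in the turn, the player opens it if necessary and draws further rewards with the true mean. This reproduces the reward law exactly, with or without a needle.

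The protocol aborts if a turn needs more than $m/4$ openings. Its transcript has length $\Sigma=O(R(S+m\log\ell))$. Since $\ell\ge\lambda^{19}\sqrt S$, we have $\ln A=O(\ell/\lambda^3)$, and so
$$R\ln A=O(\ell/\lambda^2). \tag{8}$$
By (7) and (8), Lemma 5 applies when $C_0$ is large.

**Few arms are opened under the null.** Choose the target leaf uniformly from $\mathcal K_p$, and ignore the abort rule for this count. Flags cause at most $R\eta\ell$ openings in expectation.

An arm stored at the end of the first stage is opened at most $R$ times. Any other arm of $\mathcal K_p$ is pulled only in the first stage, so each of its unflagged openings uses at least $n_0+1$ first-stage pulls. The law of the underlying bandit run does not depend on the target. It has at most $M$ stored arms and at most $t_p$ first-stage pulls. The expected number of openings is thus at most
$$R\eta\ell+\frac1J\Big(RM+\frac{t_p}{n_0+1}\Big)\le\ell\Big(R\eta+\frac{2B}K\Big(RM+\frac{4N}{\eta^2}\Big)\Big)\le\frac\ell{\lambda^5}.$$
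The abort probability is therefore at most $\lambda^{-2}$. A uniformly random target arm $i$ is opened with probability at most $\lambda^{-5}$.

**Planting the needle.** Let $\mathcal F_i$ be the event that the protocol does not abort, reports $\mathcal E_p$, and never opens $i$. It is determined by the transcript. Its average null probability is at least $1/(B+1)-O(\lambda^{-2})$.

Apply Lemma 5 for each target and each value of the public data, and then average. By (8), when the needle is planted at $i$, the event $\mathcal F_i$ has average probability at least $1/(B+1)-O(1/\lambda)$.

On $\mathcal F_i$, the needle receives at most $Rn_0\le t_p/2$ of the first $t_{p+1}$ pulls. Every other pull loses at least $\epsilon_p$. The regret of the run is therefore at least $\epsilon_pt_{p+1}/2$.

**Conclusion.** Whether $p=0$ or $p\ge1$, with probability at least $1/(B+1)-O(1/\lambda)\ge1/(4B)$ the instance is valid and the run has regret at least $\epsilon_pt_{p+1}/2$. By (2), some valid instance has
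$$\mathrm{Regret}(\mathcal A)\ge\frac{N^{1-\alpha}T^\alpha}{8B}\ge\frac{K^{1-\alpha}T^\alpha}{\lambda^{10}}\ge\frac{K^{1-\alpha}T^\alpha}\Gamma .\qquad∎$$

## B Proof of Large-Memory Lower Bound

Use (1) with $N=d/(CB^3)$. Constants in $O(\cdot)$ do not depend on $C$.

**The instance.** Order the groups as in Section 3.2. Each of $\mathcal K_1,\dots,\mathcal K_B$ has $n=\lfloor(K-1)/B\rfloor$ arms and its own $k+1=\lfloor(d-1)/B\rfloor$ coordinates. Arm $K$ uses the last coordinate and has mean $0$. Pad with zero vectors as before. The assumptions give $n\ge k\ge d/(2B)$.

Draw independent uniform vectors $z_j,v_p\in\{\pm k^{-1/2}\}^k$. On the coordinates of $\mathcal K_p$, set
$$x_j=(z_j,1)/\sqrt2,\qquad\theta=\sqrt2\,\epsilon_p(2v_p,-1).$$
Thus $\mu_j=\epsilon_p(2\langle v_p,z_j\rangle-1)$. This is the null distribution. A needle at $i\in\mathcal K_p$ is planted by setting $v_p=z_i$, which gives $\mu_i=\epsilon_p$.

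Since $\epsilon_1^2\le(CB^3)^{-1/2}$, for large $C$ all norms are at most $1$ and all means lie in $[-1/2,1/2]$. By Hoeffding's inequality, all means other than the needle's are nonpositive except with probability $Ke^{-k/8}\le1/K$.

Choose $p$ satisfying (3). The case $p=0$ is handled as in Appendix A.3. Otherwise let $i$ be uniform in $\mathcal K_p$; under the null it is a dummy variable. Let $Y$ be the data of the other groups. Let $Z$ consist of the state after the first stage and the vectors $z_j$ of the stored arms of $\mathcal K_p$. The second stage is generated from $(Y,Z,v_p)$ by the same rule with or without a needle.

**The first stage.** Consider a reference first stage in which every arm of $\mathcal K_p$ has mean $-\epsilon_p$. Given the features and $Y$, its pulls are independent of $i$ and $v_p$. The chain rule bounds its divergence from the true first stage by
$$8\epsilon_p^2t_p\;\mathbb E\Big\|\mathbb E\big[v_pv_p^\top\mid\text{features}\big]\Big\| .$$
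The inner matrix is $I/k$ under the null and $n^{-1}\sum_jz_jz_j^\top$ with a needle. Its expected norm is $O(1/k)$ in both cases, because an $n\times k$ random sign matrix has expected squared norm $O(n+k)$ [Ver18, Theorem 4.4.5]. Replacing the first stage by the reference one therefore costs
$$O\big(\sqrt{N/k}\big)=O\big(1/(B\sqrt C)\big)$$
in total variation.

**The state forgets the needle.** In the reference run, independence of the $z_j$ gives
$$\sum_{j\in\mathcal K_p}I(z_j;Z\mid Y)\le H(Z)\le S+Md .$$
By Pinsker's inequality, replacing $z_i$ in $(Y,Z,i,z_i)$ by an independent copy also costs $O(1/(B\sqrt C))$. Hence $\mathcal E_p$ has probability at least $1/(B+1)-O(1/(B\sqrt C))$ with a needle.

In the reference run, arm $i$ is stored at the end with probability at most $M/n$. It receives more than $t_p/2$ pulls with probability at most $2/n$. These bounds transfer to the true first stage at the cost computed above.

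For large $C$, with probability at least $1/(4B)$, the event $\mathcal E_p$ holds, all other means are nonpositive, and the needle receives at most half of the first $t_{p+1}$ pulls. By (2), some instance has regret at least
$$\frac{N^{1-\alpha}T^\alpha}{8B}\ge\frac{d^{1-\alpha}T^\alpha}{CB^3}.\qquad∎$$

## C Algorithm and Proof of Upper Bound

### C.1 Algorithm Description

Put $\beta=2+\sqrt{2\ln(4KBT)}$ and $N=d\beta^2\ln(1+T)$. If $N>T$, the claimed bound is trivial. Otherwise use (1).

Round each arriving feature coordinatewise toward zero, to multiples of $1/(dT)$, and call the result $\tilde x$. Round stored estimates in the same way. Stop after $T$ pulls.

> **Algorithm 2: Multi-pass least-squares elimination**
>
> For $p=1,\dots,B$:
>
> 1. Set $V=I$, $s=0$ and $\hat m_p=-\infty$.
> 2. Call an arriving arm *active* if $\langle\hat\theta_q,\tilde x\rangle\ge\hat m_q-2\epsilon_q$ for all $1\le q<p$. Skip inactive arms. For each active arm:
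>    - While $\tilde x^\top V^{-1}\tilde x>\epsilon_p^2/(4\beta^2)$, pull it and observe a reward $y$. Add $\tilde x\tilde x^\top$ to $V$ and $y\tilde x$ to $s$.
>    - Estimate its mean by $\tilde x^\top V^{-1}s$. If the estimate exceeds $\hat m_p$, update $\hat m_p$ and store the arm as the leader.
> 3. Save $\hat\theta_p=V^{-1}s$ and $\hat m_p$.
>
> After pass $B$, pull the leader in all remaining rounds.

Two slots suffice. The algorithm stores $O(d^2+Bd)$ numbers, each of $O(\log(2dKBT))$ bits, and it stores $V$ and $s$ exactly.

### C.2 Theoretical Analysis

**Accuracy.** Given the earlier passes, the sequence of pulls in pass $p$ is deterministic. Consider the estimate of an active arm, either when it is processed or at the end of the pass. At both times,
$$w:=(\tilde x^\top V^{-1}\tilde x)^{1/2}\le\epsilon_p/(2\beta).$$
Writing $c_t=\tilde x^\top V^{-1}\tilde x_t$ for the pulls made so far in this pass, we have $\sum_tc_t^2\le w^2$ and
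$$\tilde x^\top V^{-1}s-\langle\theta,\tilde x\rangle=-\tilde x^\top V^{-1}\theta+\sum_tc_t\langle\theta,x_t-\tilde x_t\rangle+\sum_tc_t\big(y_t-\langle\theta,x_t\rangle\big).$$
The first two terms are each at most $w$ in absolute value. By Hoeffding's inequality, the third is at most $(\beta-2)w$ in absolute value, except with probability $1/(2KBT)$. The remaining rounding adds at most $2/T\le\epsilon_p/2$. With probability at least $1-1/T$, all these estimates are therefore accurate to $\epsilon_p$ in every pass $p$.

On this event, induction over passes shows that an optimal arm stays active and that $|\hat m_p-\max_j\mu_j|\le\epsilon_p$. Every arm active in pass $p$ then has gap at most $4\epsilon_{p-1}$, and the final leader has gap at most $2\epsilon_B$.

**Number of pulls.** Each pull in pass $p$ multiplies $\det V$ by more than $1+\epsilon_p^2/(4\beta^2)$, while $\det V\le(1+T)^d$. The pass therefore has at most $8N/\epsilon_p^2$ pulls. By (2),
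$$\mathrm{Regret}(\mathcal A)\le32N\sum_{p=1}^B\frac{\epsilon_{p-1}}{\epsilon_p^2}+2\epsilon_BT+2=O\big(BN^{1-\alpha}T^\alpha\big).$$
Since $1-\alpha\le1/2$, this proves Theorem 7. ∎
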